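# Sharp Resolution and Optimal Probing for Network Tomography under Persistent Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-source network tomography fits a tree to distances measured between the $p$ end hosts of a network. In the persistent noise model of Krishnamurthy and Singh, each distance is exact with probability $q$ and is otherwise chosen by an adversary. For $q$ close to one, their algorithm resolves balanced trees of maximum degree $l$ down to subtrees of logarithmic size, using $O(pl\log^2p)$ probes. This leaves open how finely a tree can be resolved, and what a given resolution costs.**

**We answer both questions for every fixed $q\in(1/2,1)$, every tree shape, and all degrees with $\log l=o(\log^{1/4}p)$. Recovery of the edges with at least $k$ hosts on each side has a sharp threshold at $k=2\log p/\log\frac1{4q(1-q)}$. Above the threshold, and for $k\le p^{o(1)}$, the optimal number of probes is $\Theta(pl\log_lp+pl\log^2p/k)$. A single algorithm, running in time $p^{1+o(1)}$, attains both limits.**

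## I. Introduction

Latencies between Internet hosts are approximated well by path lengths in a tree [2]. Such a tree predicts unmeasured distances and groups hosts by location, so one would like to learn it from few end-to-end probes. However, peering links and unresponsive hosts make some measurements wrong by an arbitrary amount, and probing again returns the same wrong value.

Krishnamurthy and Singh [1] modeled these errors as *persistent noise*, in which each measurement is exact with probability $q$. Their main result (Theorems 3 and 4 of [1]) is that the algorithm RISING recovers the tree down to subtrees of order $\log p$ with $O(pl\log^2p)$ probes. It requires a bounded balance factor. It also requires $q^6>C$, where $C\ge1/2$ tends to one as the degree or the imbalance grows, so that $q>0.89$ at best. The constant in the resolution also depends on the degree and the imbalance. They ask whether unbalanced trees can be handled.

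We remove both restrictions and then determine the limits of the model. Write
$$\varepsilon=2q-1,\qquad I=-\tfrac12\log\big(4q(1-q)\big).$$
Say that an algorithm has *resolution* $k$ if it recovers every edge with at least $k$ hosts on each side. We prove three results.

1) **The resolution threshold is exactly $\log p/I$.** For any fixed $\alpha>0$, our algorithm GRAFT has resolution $(1+\alpha)\log p/I$. Resolution $(1-\alpha)\log p/I$ is impossible even when all pairs are measured.

2) **Resolution $k$ costs $\Theta(pl\log_lp+pl\log^2p/k)$ probes.** The first term is the cost without noise. Thus persistent noise costs a factor of order $\log l$ at the finest resolution, and only a constant factor once $k=\Omega(\log p\log l)$.

3) **The leading constant is determined within a factor of two.** If $l\to\infty$ and $k=\omega(\log p\log l)$, the optimal cost is between $\frac14-o(1)$ and $\frac12+o(1)$ times $\varepsilon^{-2}pl\log_lp$.

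Section II reviews earlier work and Section III states the problem. Section IV presents GRAFT and its guarantees, Section V proves the lower bounds, and Section VI lists what remains open. The Appendix analyzes the subroutines.

## II. Related Work

Without noise, reconstructing a tree takes $\Theta(pl\log_lp)$ distance queries [3]–[6]. Bastide and Groenland [5] prove the randomized lower bound, with constant $1/50$. When all vertices can be queried, they also obtain an upper bound with leading constant $1/2$. Devroye, Lugosi and Zwiernik [6] allow small additive errors. None of these results allows arbitrary errors in a constant fraction of the distances.

In hierarchical clustering, Emamjomeh-Zadeh and Kempe [7] learn any binary hierarchy from $O(p\log p)$ noisy triplet queries, with errors that are redrawn when a query is repeated. Eriksson et al. [8] allow persistent errors and, like [1], need balance and use $O(p\log^2p)$ queries. For flat clusterings with a persistently faulty oracle, clusters of size $C\log p/\varepsilon^2$ can be recovered for a suitable constant $C$ [9]; see also [10], [11]. Anand et al. [12] approximate minimum spanning trees of general metrics under the same corruption model as ours, given the whole distance matrix. We know of no earlier sharp resolution threshold, or tight trade-off between resolution and probes, for tree metrics.

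Several of our tools are borrowed. Our search combines heavy paths [14], the backtracking walk of Feige et al. [13] (also used in [7]), random ordering of subtrees as in [5], and the classical rule of sampling the currently most likely candidate [15], [16]. Guessing a cluster cheaply and then verifying it appears in [11]. Small seed sets and the absence of large corrupted bicliques are standard in semi-random problems, and both are used in [12]. Turning an almost correct cluster into a correct one by a majority vote is familiar from block models [17]. Finding a point of a tree by intersecting balls comes from the theory of tight spans [18]. One of our lower bounds labels hosts by digit strings, as in [5].

## III. Background and Problem Formulation

The hosts $\mathcal X=\{x_1,\dots,x_p\}$ are the leaves of a tree $\mathcal T$ with positive edge lengths and internal degrees between $3$ and $l$. Its path metric is $d_{\mathcal T}$. A *point* of $\mathcal T$ is a vertex or a point inside an edge. The *branches* at a point $v$ are the components of $\mathcal T\setminus\{v\}$. Deleting an edge divides the hosts into two *sides*.

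**Definition 1.** *A **$k$-split** is the pair of sides of an edge, when both contain at least $k$ hosts. Its length is the length of the edge.*

In the **persistent noise model**, each unordered pair of hosts is independently *clean* with probability $q$ and *corrupted* otherwise. Measuring a clean pair returns $d(x,y)=d_{\mathcal T}(x,y)$. For a corrupted pair, an adversary chooses $d(x,y)$, and the value never changes afterwards. Our upper bounds let the adversary know $\mathcal T$, all corrupted pairs, and everything the algorithm has done so far. Our lower bounds use values fixed before the algorithm starts.

**Problem 1.** *Given $q$, $l$ and $k$, output exactly the $k$-splits of $\mathcal T$ and their lengths, using as few measurements as possible.*

If $q\le1/2$, the adversary can make each measurement equally likely to come from either of two trees, and the problem is unsolvable. We therefore fix $q\in(1/2,1)$ and let $p\to\infty$, allowing $l$ and $k$ to depend on $p$. Logarithms without a base are natural, medians are lower medians, and arithmetic has unit cost. We regard $(x,x)$ as a clean pair with $d(x,x)=0$.

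Our algorithm roots $\mathcal T$ at a point $r$ that is not a host. Write $|z|=d_{\mathcal T}(r,z)$, and let $x\wedge y$ be the lowest common ancestor of $x$ and $y$. The quantity
$$\langle x,y\rangle=\tfrac12\big(|x|+|y|-d(x,y)\big)$$
equals $|x\wedge y|$ whenever the pair is clean.

**Definition 2.** *For $S\subseteq\mathcal X$ and $\kappa\ge2$, the **skeleton** $R(S,\kappa)$ consists of $r$ and all points with at least $\kappa$ hosts of $S$ below them. The **projection** $\pi(x)$ of a host is its lowest ancestor in the skeleton.*

The *tips* of a skeleton are its lowest points. A *direction* at $z$ is a branch below $z$ that meets the skeleton.

## IV. Algorithms

Throughout this section and the Appendix, assume
$$\log l=o(\log^{1/4}p),\qquad k\ge\log p/I.\tag{1}$$
Fix $\gamma\in(0,\varepsilon/10]$. Implied constants may depend on $q$ and $\gamma$. Put $q'=q-2\gamma$, $\varepsilon'=2q'-1$, and
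$$K=\lceil10\gamma^{-2}\log p\rceil,\quad L=\lceil5\gamma^{-2}\log l\rceil,\quad s=\lceil\sqrt K\rceil,\quad\sigma=\lceil s/\gamma\rceil.$$

### A. Growing the Skeleton

GRAFT maintains the skeleton of a random sample that doubles in each round. Give each host an independent uniform label in $[0,1]$, and let $t=\lceil\log_2p\rceil$. For $0\le i\le t$, let $S_i$ be the hosts with label at most $\theta_i=2^{i-t}$, and put $S_{-1}=\emptyset$. Let $t_0$ be the least $i$ with
$$\theta_i\ge\min\big\{1,\max\{2K/k,\ \log^{-1/4}p\}\big\},$$
and write $\theta=\theta_{t_0}$. The skeleton stops growing after round $t_0$. In round $i$, the *bush* at a point $v$ is $\{x\in S_i:\pi(x)=v\}$.

**Algorithm 1** GRAFT

1. Compute all depths $|x|$ with ROOT, and set $R=\{r\}$.
2. For $i=0,\dots,t$:
   - Compute $\pi(x)=$ LOCATE$(x)$ for each $x\in S_i\setminus S_{i-1}$.
   - For each resulting nonempty bush $B$, call REFINE$(B,K)$ if $i<t_0$, REFINE$(B,\min\{k,K\})$ if $i=t_0$, and GUARD$(B)$ if $i>t_0$.
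3. Read the $k$-splits from $R$ and $\pi$.

The algorithm aborts if it exceeds $p^4$ operations.

Three of the subroutines use the following test. A relation holds *densely on $(A,A')$* if, for all disjoint $s$-element sets $U\subseteq A$ and $U'\subseteq A'$, it holds for more than half of the pairs in $U\times U'$. It holds *densely on $A$* if it does so on $(A,A)$.

ROOT works inside a fixed set $M$ of $l^2K$ hosts. Given disjoint nonempty sets $A_1,A_2\subseteq M$ and a function $h$ on their union, define
$$f_j(x)=\operatorname{median}_{a\in A_j}\big(d(x,a)-h(a)\big).$$
To *extend* $(A_1,A_2,h)$ is to replace $A_1$ by $\{x\in M:f_1(x)<f_2(x)\}$, $A_2$ by the rest of $M$, and $h$ by $\max\{f_1,f_2\}$.

**Algorithm 2** ROOT

1. Measure all pairs in $M$.
2. Form a candidate for every choice of distinct $w,a_1,a_2\in M$ and disjoint $s$-sets $U_1,U_2\subseteq M$:
   - Put $b_1=\frac12(d(a_1,a_2)+d(a_1,w)-d(a_2,w))$ and $b_2=d(a_1,a_2)-b_1$.
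   - Put $h(u)=d(u,a_2)-b_2$ on $U_1$ and $h(u)=d(u,a_1)-b_1$ on $U_2$.
   - Extend $(U_1,U_2,h)$ twice, discarding it if a part becomes empty.
3. Accept any one candidate $(A_1,A_2,h)$ such that $h\ge0$, $|A_1|,|A_2|\ge lK$, the inequality $d(x,y)\le h(x)+h(y)$ holds densely on $M$, and equality holds densely on $(A_1,A_2)$.
4. For each $x\in\mathcal X$, return $\max\{f_1(x),f_2(x)\}$, computing each median from $K$ independent uniform samples of $A_j$.

REFINE finds the large subtrees inside the bush $B$ at $v$. For $C\subseteq B$ define
$$F_\tau(C)=\{x\in B:\langle x,y\rangle\ge\tau\text{ for more than half of the }y\in C\}.$$

**Algorithm 3** REFINE$(B,\kappa)$

1. Measure all pairs in $B$.
2. For each observed value $\tau=\langle x,y\rangle>|v|$ and each $s$-set $U\subseteq B$, put $C=F_\tau(F_\tau(U))$. Accept $(C,\tau)$ if $|C|\ge\kappa$, $F_\tau(C)=C$, and $\langle x,y\rangle\ge\tau$ holds densely on $C$.
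3. Give each accepted set a vertex whose depth is its largest accepted $\tau$. Attach it below the smallest accepted proper superset, or below $v$ if there is none.
4. Project each $x\in B$ to the smallest accepted set containing it, or to $v$ if there is none.

### B. Locating a Host

To confirm directly that $\pi(x)=v$, one excludes each direction at $v$ with order $\log p$ probes. This can cost order $l\log p$ per host. A cheaper certificate is that $x$ lies in a particular branch *outside* the skeleton. GUARD builds approximate samples of those branches for this purpose.

**Algorithm 4** GUARD$(B)$

1. Make each host of $B$ a landmark independently with probability $2\sigma/K$. Measure all pairs between $B$ and the landmarks.
2. For each $\sigma$-set $U$ of landmarks on which $\langle x,y\rangle>|v|$ holds densely, form
$$W=\{y\in B:\langle y,u\rangle>|v|\text{ for more than half of the }u\in U\}.$$
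3. Among the sets with $|W|\ge3K/4$, choose a maximal family whose pairwise intersections have size at most $4\sigma$. These are the *guards* at $v$ for the next round.

A new host $x$ is located by *votes*, each of which uses fresh randomness and one measurement.

- A vote on a tip $u$ picks $y$ uniformly among the hosts below $u$ in the sample defining $R$. It returns $\langle x,y\rangle$ clipped to $[0,|u|]$, as an estimate of $|x\wedge u|$.
- A vote on a direction at $z$ votes on a tip in that direction. It says yes if the result exceeds $|z|$.
- A vote on a guard $W$ at $v$ picks $y\in W$ uniformly. It says yes if $\langle x,y\rangle>|v|$.

We will show that each vote is right with conditional probability at least $q'$. By Hoeffding's inequality, the median of $n$ votes is then wrong with probability at most $e^{-2\gamma^2n}$. A *weak test* is the median of $L$ votes and errs with probability at most $l^{-10}$. A *strong test* is the median of $K$ votes and errs with probability at most $p^{-20}$. The medians in line 4 of ROOT also count as strong tests.

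At each point of $R$ other than a tip, call one direction with the most tips *heavy* and the others *light*. Following heavy directions partitions $R$ into paths that end at tips. The root path contains $r$, and every other path is open at its upper end. These paths form a tree of depth at most $\log_2p$. A light direction at $z$ is *small* if it holds at most a fraction $l^{\gamma-1}$ of the tips below $z$, and *large* otherwise.

A *race* among some directions puts them in uniformly random order and gives each a counter starting at zero. A yes adds one to the counter and a no subtracts one. In pass $j=1,\dots,L$, each direction takes a *turn*, receiving votes until its counter reaches $-j$ or $L$. The first direction to reach $L$ wins and ends the race. If none does, there is no winner.

**Algorithm 5** SEARCH$(x)$

Start at the root path and repeat the following *step* at the current path $P$, with tip $u$. Any move ends the step.

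1. Weakly test $u$, and let $z$ be the point of $[r,u]$ at the reported depth. If $z\notin P$, move to the parent of $P$.
2. Weakly test each large light direction at $z$. If one says yes, move to its path.
3. Race the small light directions at $z$. If one wins, move to its path.
4. *Check* the claims that $|x\wedge u|=|z|$ and that $x$ is in no light direction at $z$. In stage $j=0,1,\dots$, take the median of $2^jL$ votes on $u$ and on each light direction. If a median contradicts a claim, end the step at $P$. Return $z$ upon passing a stage with $2^j\ge\log\log p$.

**Algorithm 6** LOCATE$(x)$

1. If $R=\{r\}$, return $r$. Otherwise let $z=$ SEARCH$(x)$, and let $u$ be the tip of its path. Strongly test $u$, and go to line 4 unless the result is $|z|$.
2. Weakly test the guards at $z$. If some say yes, strongly test one of them, and return $z$ if it says yes again.
3. Strongly test all light directions at $z$. Return $z$ if all say no.
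4. Descend from the root path using only strong tests. On each path, find where $x$ leaves it and test all light directions there. Move to one that says yes, or return that point if none does.

### C. Guarantees

**Theorem 1.** *Assume (1). For every tree of maximum degree at most $l$ and every adversary, GRAFT solves Problem 1 with probability at least*
$$1-p^{1+o(1)}e^{-kI}-p^{-2}.$$

**Remark** The failure probability tends to zero for $k\ge(1+\alpha)\log p/I$. For $k\ge(2+\alpha)\log p/I$ it is below $1/p$, the level used in [1].

**Remark** The sharp constant comes from a separation of scales. Bushes are so small that, in all of them at once, every $s\times s$ block of pairs is mostly clean. This determines each large subtree up to $O(\sqrt{\log p})$ hosts. The only remaining obstacle is a single host for which about half or more of its pairs with a true subtree are corrupted. For a subtree of size $k$, the probability of this decays as $e^{-kI}$.

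*Proof:* Lemma 1 defines events $\mathcal E$ and $\mathcal F$ that fail with probabilities at most $p^{-7}$ and $p^{1+o(1)}e^{-kI}$. On $\mathcal E$, some strong test errs with probability at most $p^{-16}$. The proof of Theorem 2 shows that the expected work before such an error is $p^{1+o(1)}$, so an abort before such an error has probability at most $p^{-3+o(1)}$. Suppose that none of these failures occurs.

Lemma 2 gives the true depths from some root $r$. We now use induction on the rounds. By Lemmas 4 and 6, every new host is projected correctly. By Lemma 3, the skeleton is $R(S_i,K)$ after round $i<t_0$, and $R(S_{t_0},\min\{k,K\})$ after round $t_0$. If $t_0<t$, then $k>2K$, so LOCATE is only ever applied to skeletons with threshold $K$.

The final skeleton contains every point with at least $k$ hosts below it. This is immediate if $\theta=1$. Otherwise it follows from $\theta k\ge2K$ and property (E1) of Lemma 1.

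Apart from $r$, the vertices of $\mathcal T$ in $R$ are exactly the branching points of $R$ and the projections of hosts. We therefore know each edge in $R$, its length, and the hosts below it. If $r$ subdivides an edge, the two halves give the same split and we add their lengths. Keeping the splits with at least $k$ hosts on each side solves Problem 1. ∎

**Theorem 2.** *Assume (1) and fix $\alpha>0$. For sufficiently small $\gamma=\gamma(q,\alpha)$, the expected number of measurements made by GRAFT is at most*
$$(1+\alpha)\frac{pl\log_lp}{2\varepsilon^2}+O\Big(p\log p+\frac{pl\log^2p}{k}\Big).$$
*Its expected running time is $p^{1+o(1)}$.*

*Proof:* It suffices to count on $\mathcal E$ and up to the first wrong strong test. The remaining runs have probability $O(p^{-7})$ and cost at most $p^4$.

ROOT uses $|M|^2+2Kp=O(p\log p)$ measurements. In rounds $i\le t_0$, bushes have at most $9lK$ hosts, by (2) in the Appendix. Hence REFINE and line 3 of LOCATE cost $O(lK|S_i|)$ in such a round. Their total expected cost is $O(\theta plK)$.

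In later rounds, bushes have at most $2lK/\theta$ hosts, again by (2). GUARD$(B)$ then has expected cost at most $2\sigma|B|^2/K\le4l\sigma|B|/\theta$. The total is $O(pl\sigma/\theta)$.

Next consider line 3 of LOCATE in a round $i>t_0$. Let $\lambda(v)$ be the number of light directions at $v$. Then $\sum_v\lambda(v)$ is one less than the number of tips, and is at most $|S_{t_0}|/K$. Let $D$ be the branch at $\pi(x)$ containing $x$. Lemma 6 charges $K\lambda(\pi(x))$ to $x$ if $D$ has no guard. There are two cases.

- Suppose $|D\cap S_{i-1}|<K$. Applying (2) to the last such round shows that this case covers at most $9K$ hosts of $D$ over the whole run. The total charge is at most $9lK^2\sum_v\lambda(v)\le9lK|S_{t_0}|$, with expectation $O(\theta plK)$.
- Otherwise $i-1>t_0$. By Lemma 4, $D$ lacks a guard with probability at most $e^{-\sigma/4}\le1/l$. The expected charge is $O(K)$ per host.

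Each host is located once. Adding the other costs in Lemma 6 gives
$$\frac{pl\log_lp}{2\varepsilon'^2(1-\gamma)}+p\cdot O\big(l^{1-\gamma}L\log p+lL\log\log p+K+\theta lK+l\sigma/\theta\big).$$
The first error term is at most $\gamma l\log_lp+O(\log p)$, because $l^{1-\gamma}\log l=o(l/\log l)$ as $l\to\infty$. The choice of $\theta$ gives
$$\theta lK+l\sigma/\theta=O(l\log^2p/k+l\log^{3/4}p).$$
By (1), both $l\log^{3/4}p$ and $lL\log\log p$ are $o(l\log_lp)$. Taking $\gamma$ small proves the measurement bound.

Each enumeration in ROOT, REFINE or GUARD takes $(lK)^{O(\sigma)}=p^{o(1)}$ operations, and there are $O(p\log p)$ of them. Each vote needs $p^{o(1)}$ operations. This proves the time bound. ∎

## V. Lower Bounds

All our instances are built from a *frame*, a rooted tree with unit edges whose leaves are called *cells*. Hang a path of length one from each cell. If $x_i$ is assigned to a cell, attach it at distance $i/p$ along that path by an edge of length $2-i/p$. Keep the subtree spanned by the hosts and suppress vertices of degree two.

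Hosts $x_i,x_j$ in the same cell are at distance $4-2\min\{i,j\}/p$. Hosts in different cells are at distance $4$ plus the frame distance between their cells. The hosts below a frame vertex form a side, unless they are none or all of $\mathcal X$. We also use the following property.

(†) If an edge separates two hosts of one cell, then one of its sides lies inside that cell. That side is a single host, or all hosts of the cell with index above some value.

Let $e_n$ be the least error probability in guessing a fair bit from $n$ independent copies, each correct with probability $q$.

### A. Resolution

**Theorem 3.** *Let $2\le k=O(\log p)$. Any algorithm, even one that measures every pair, fails on some tree of maximum degree $3$ with probability at least $1-\exp(-p^{1-o(1)}e^{-kI})$.*

*Proof:* Take a binary frame with $n=\lfloor p/(k+1)\rfloor$ pairs of sibling cells and one more cell for leftover hosts. In each pair, put a set $C$ of $k$ hosts in the first cell. Put one host $x$ of larger index in either cell, according to an independent fair bit. By (†), $C$ is a side exactly when $x$ is in the second cell. A correct output therefore reveals all $n$ bits.

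A bit affects only the $k$ distances from $x$ to $C$, each of which has two possible values. Let these pairs report the other value when corrupted, and let all other pairs report the truth. The probability of guessing all bits is then at most $(1-e_k)^n$. Finally,
$$e_k\ge\tfrac12\binom{k}{\lfloor k/2\rfloor}q^{\lfloor k/2\rfloor}(1-q)^{\lceil k/2\rceil}=\Omega(e^{-kI}/k).$$
Averaging over the bits gives the required tree. ∎

### B. Probing Complexity

**Theorem 4.** *Let $\log p/I\le k\le p^{o(1)}$ and $3\le l\le p^{o(1)}$. Suppose an algorithm solves Problem 1 with probability $1-o(1)$ on all instances. Then its worst-case expected number of measurements is:*

(a) *$\Omega(pl\log_lp)$, and at least $(1-o(1))\,pl\log_lp/(4\varepsilon^2)$ if $l\to\infty$;*

(b) *$\Omega(pl\log^2p/k)$.*

*Proof:* We may assume that no pair is measured twice. Let $Q$ be the number of measurements.

(a) Put $\Delta=l-1$ and $b=\max\{2,\lceil\log\Delta\rceil\}$. The frame has $2H$ levels that branch alternately $\Delta$ ways and $b$ ways. Here $H$ is the largest integer with $(\Delta b)^H\le p/(k\log p)$, so $H=(1-o(1))\log p/\log(\Delta b)$. Assign each host to an independent uniform cell, described by a string of $2H$ digits. With probability $1-o(1)$, every cell has more than $k$ hosts.

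The distance between two given hosts is equivalent to the number $J$ of leading digits they share. A corrupted pair exchanges the values $J=2j$ and $J=2j+1$ for each $j<H$, and leaves $J=2H$ unchanged.

Fix a host $x$, an index $0\le j<H$, and two digits $c\ne c'$. Let $\xi$ and $\beta$ be digits $2j+1$ and $2j+2$ of $x$, and condition on $\xi\in\{c,c'\}$. Call a host $y\ne x$ *relevant* if it shares the first $2j$ digits of $x$ and its next digit is $c$ or $c'$. Measuring $(x,y)$ for a relevant $y$ is a *miss* if that digit differs from $\xi$.

Reveal all digits of all hosts except $\xi$ and $\beta$. Reveal also the algorithm's coins and the answers for all pairs other than the relevant $(x,y)$. None of this depends on $(\xi,\beta)$. Let $C$ be the set of relevant hosts with digit $c$. Decode the algorithm's output as $c$ if it lists $C\cup\{x\}$ as a side, and as $c'$ otherwise. By (†), this gives $\xi$ whenever the output is correct and every cell has more than $k$ hosts.

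Consider an *ideal run*, with the same corrupted pairs, in which every relevant $y$ answers as though its digit $2j+2$ differed from $\beta$. This run is independent of $\beta$, and each relevant measurement gives an independent noisy copy of $\xi$. Guess $\xi$ to be the digit of the $(n+1)$-st relevant host measured against $x$, or the decoded output if there is no such host. The guess uses at most $n$ copies, so it is wrong with probability at least $e_n$.

The real and ideal runs make the same guess unless one of the first $n$ relevant hosts in the ideal run has digit $2j+2$ equal to $\beta$. This has probability at most $n/b$. So, in the real run, the $(n+1)$-st relevant measurement occurs and is a miss with probability at least $e_n-n/b$, minus the probability of a decoding error.

A measurement is a miss for at most two triples $(x,j,\{c,c'\})$, one for each endpoint. Each value of $\xi$ lies in $\Delta-1$ pairs $\{c,c'\}$. Summing over triples gives, for any fixed $N$,
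$$2\,\mathbb EQ\ge pH(\Delta-1)\sum_{n=0}^{N-1}\big(e_n-n/b-o(1)\big).$$
Taking $N=1$ proves the first claim, since $e_0=1/2$ and $b\le\Delta$.

For the second claim, consider the $\pm1$ random walk that steps up with probability $q$. Then $e_n$ is the probability that the walk is negative at time $n$, plus half the probability that it is zero. Put $\rho=(1-q)/q$. For $m\ge0$, the expected number of visits to $-m$ is $\rho^m/\varepsilon$. Hence
$$\sum_{n\ge0}e_n=\frac1\varepsilon\Big(\frac12+\frac\rho{1-\rho}\Big)=\frac1{2\varepsilon^2}.$$
If $l\to\infty$, then $b\to\infty$ and $H=(1-o(1))\log_lp$. Letting $N$ be arbitrarily large proves the claim.

(b) Put $a=\lfloor(l-1)/2\rfloor$ and $w=\lfloor\log p/(4\log(1/\rho))\rfloor$. Since $I\le\frac12\log(1/\rho)$, we have $w\le k$. A *gadget* is a frame vertex with $a$ big cells of $k$ hosts and $a$ small cells of $w$ hosts. Join $n=\lfloor p/(2ak)\rfloor=p^{1-o(1)}$ gadgets, and a cell for leftover hosts, by a binary frame.

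Independently *alter* each gadget with probability $1/2$, by moving a uniform host $x$ from its small cells into a uniform big cell $C$. By (†), $C\cup\{x\}$ is a side exactly when this move was made. A correct output therefore reveals the state of every gadget.

A distance inside a gadget has two possible values, and a corrupted pair reports the other one. All remaining pairs report their true distance, which does not depend on the states. The posterior distribution of the states, given the measurements, is thus a product over gadgets.

Consider a gadget with at most $a^2w^2$ internal measurements. Let $m(x,C)$ count those between $x$ and $C$. Its average over the $a^2w$ possible moves is at most $w$. The move $(x,C)$ changes at most $w+m(x,C)$ measured distances, and each contributes a factor of at least $\rho$ to the likelihood ratio. By Jensen's inequality, the posterior odds that the gadget was altered are at least $\rho^{2w}\ge p^{-1/2}$.

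With probability $1-o(1)$, at least $3n/8$ gadgets are unaltered. If also $Q\le na^2w^2/8$, then at least $n/4$ of these have at most $a^2w^2$ internal measurements. The true state then has posterior probability at most
$$\zeta=(1+p^{-1/2})^{-n/4}=o(1).$$
The probability that a guess is correct and has posterior probability at most $\zeta$ is itself at most $\zeta$. So, with probability $1-o(1)$, we have $Q>na^2w^2/8=\Omega(pl\log^2p/k)$. ∎

Since $p\log p=O(pl\log_lp)$, Theorems 1–4 give the three results stated in Section I.

## VI. Conclusion

Under persistent noise, the finest attainable resolution is $\log p/I$, and resolution $k$ above this threshold costs $\Theta(pl\log_lp+pl\log^2p/k)$ probes. Neither statement needs a balance condition.

Several questions remain. The leading constants in Theorems 2 and 4 differ by a factor of two. Our upper bounds do not cover degrees beyond (1), or additive noise on the clean pairs. Finally, the guarantees are asymptotic: the enumerations in GRAFT would be expensive at realistic network sizes, and we have not evaluated it experimentally.

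## References

[1] A. Krishnamurthy and A. Singh, "Robust Multi-Source Network Tomography using Selective Probes," *IEEE INFOCOM*, 2012.

[2] V. Ramasubramanian, D. Malkhi, F. Kuhn, M. Balakrishnan, A. Gupta, and A. Akella, "On the Treeness of Internet Latency and Bandwidth," *ACM SIGMETRICS*, 2009.

[3] J. J. Hein, "An Optimal Algorithm to Reconstruct Trees from Additive Distance Data," *Bulletin of Mathematical Biology*, 1989.

[4] V. King, L. Zhang, and Y. Zhou, "On the Complexity of Distance-Based Evolutionary Tree Reconstruction," *SODA*, 2003.

[5] P. Bastide and C. Groenland, "Tight Distance Query Reconstruction for Trees and Graphs without Long Induced Cycles," arXiv:2306.05979.

[6] L. Devroye, G. Lugosi, and P. Zwiernik, "Learning Latent Tree Models with Small Query Complexity," arXiv:2408.15624.

[7] E. Emamjomeh-Zadeh and D. Kempe, "Adaptive Hierarchical Clustering Using Ordinal Queries," *SODA*, 2018.

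[8] B. Eriksson, G. Dasarathy, A. Singh, and R. Nowak, "Active Clustering: Robust and Efficient Hierarchical Clustering using Adaptively Selected Similarities," *AISTATS*, 2011.

[9] A. Mazumdar and B. Saha, "Clustering with Noisy Queries," *NeurIPS*, 2017.

[10] A. Del Pia, M. Ma, and C. Tzamos, "Clustering with Queries under Semi-Random Noise," *COLT*, 2022.

[11] J. Xia and Z. Huang, "Optimal Clustering with Noisy Queries via Multi-Armed Bandit," *ICML*, 2022.

[12] A. Anand, A. Gupta, R. Jayaram, E. Lee, and A. Vakilian, "Approximating Minimum Spanning Trees in Metrics under Semi-Random Corruptions," arXiv:2610.40594.

[13] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with Noisy Information," *SIAM Journal on Computing*, 1994.

[14] D. D. Sleator and R. E. Tarjan, "A Data Structure for Dynamic Trees," *Journal of Computer and System Sciences*, 1983.

[15] E. C. Posner and H. Rumsey, "Continuous Sequential Decision in the Presence of a Finite Number of Hypotheses," *IEEE Transactions on Information Theory*, 1966.

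[16] K. Chandrasekaran and R. Karp, "Finding a Most Biased Coin with Fewest Flips," *COLT*, 2014.

[17] E. Abbe, A. S. Bandeira, and G. Hall, "Exact Recovery in the Stochastic Block Model," *IEEE Transactions on Information Theory*, 2016.

[18] A. W. M. Dress, "Trees, Tight Extensions of Metric Spaces, and the Cohomological Dimension of Certain Groups," *Advances in Mathematics*, 1984.

## Appendix

For a point $v$ of $\mathcal T$, let $N_i(v)$ be the hosts of $S_i$ in those branches at $v$ that contain at most $K^2$ hosts of $S_i$. Call these sets, and $M$, *local*. They depend on neither the root nor the corrupted pairs.

**Lemma 1** (Sampling)**.** *With probability at least $1-p^{-7}$, the following event $\mathcal E$ holds.*

- (E1) *For every side $D$ and every $i$, $|D\cap S_i|\le2\theta_i|D|+K$. If $\theta_i|D|\ge2K$, then $|D\cap S_i|\ge K$.*
- (E2) *For all disjoint $s$-subsets $U,U'$ of a local set, at least a fraction $q-\gamma$ of $U\times U'$ is clean.*
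- (E3) *Every host has at least $(q-\gamma)|W|$ clean partners in each set $W$ of the following two kinds: $D\cap S_i$ for a side $D$, when $|W|\ge K/2$; and the hosts of $M$ in a union of branches at one point, when $|W|\ge lK/2$.*

*With probability at least $1-p^{1+o(1)}e^{-kI}$, the following event $\mathcal F$ holds. For every $v$, every $x\in N_t(v)$, and every side $D\subseteq N_t(v)$ with $|D|\ge k-s$, the clean partners of $x$ in $D$ outnumber the corrupted ones by more than $2s$.*

*Proof:* There are at most $4p$ sides. There are also at most $4p$ points to consider, since points inside the same edge divide the hosts in the same way.

By Chernoff bounds, the two statements in (E1) fail for given $D$ and $i$ with probabilities at most $2^{-K}$ and $e^{-K/4}$. In (E2) there are $p^{1+o(1)}$ local sets, each with at most $(l^2K^2)^{2s}=p^{o(1)}$ choices of $(U,U')$. Each choice fails with probability at most $e^{-2\gamma^2s^2}\le p^{-20}$. In (E3), the two kinds of sets contribute at most $4p^2(t+1)p^{-10}$ and $4p^22^lp^{-10l}$. A union bound proves the first claim.

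For $\mathcal F$, the sides inside $N_t(v)$ all omit a common host. Any two are therefore nested or disjoint, and there are at most $2lK^2$ of them. So there are $p^{1+o(1)}$ triples $(v,x,D)$.

Let $Y$ be the number of clean partners of $x$ in $D$ minus the number of corrupted ones, and put $\mu=\sqrt{q/(1-q)}$. Each pair contributes a factor $q/\mu+(1-q)\mu=e^{-I}$ to $\mathbb E\mu^{-Y}$, except that $(x,x)$ contributes $1/\mu\le e^{-I}$. Hence
$$\mathbb P(Y\le2s)\le\mu^{2s}e^{-(k-s)I}=p^{o(1)}e^{-kI},$$
and a union bound finishes the proof. ∎

From now on, fix labels and corrupted pairs for which $\mathcal E$ holds. We use three consequences.

- (F1) Inside a local set, a relation that holds for all clean pairs of $A\times A'$ holds densely on $(A,A')$. Conversely, a dense relation holds for some clean pair in each tested block $U\times U'$. Both follow from (E2).
- (F2) Let $U$ be a subset of a local set $N$ with $|U|\ge s$. Fewer than $s$ hosts of $N\setminus U$ have fewer than $(q-\gamma)|U|$ clean partners in $U$. Otherwise, averaging over the $s$-subsets of $U$ would contradict (E2).
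- (F3) Partition a set of size at least $3s$. Either one part omits fewer than $s$ elements, or the parts can be collected into two groups of size at least $s$. Indeed, use a part of size at least $s$ as one group if there is such a part. Otherwise add parts to a group until its size first reaches $s$.

A bush at $v$ in round $i$ is a union of at most $l$ sets $D\cap S_i$, where $D$ is the host set of a branch below $v$ that misses $R$. Such a branch has $|D\cap S_{i-1}|<K$ if $i\le t_0$, and $|D\cap S_{t_0}|<K$ if $i>t_0$. By (E1),
$$|D\cap S_{i-1}|<K\ \Rightarrow\ |D\cap S_i|\le9K,\qquad|D\cap S_{t_0}|<K\ \Rightarrow\ |D|<2K/\theta.\tag{2}$$
Both bounds are at most $K^2$, so the bush lies in the local set $N_i(v)$.

**Lemma 2** (Rooting)**.** *ROOT accepts a candidate. For any accepted candidate there is a point $r$, not a host, such that line 4 returns $d_{\mathcal T}(r,x)$ for every $x$, unless a strong test errs.*

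*Proof:* *Existence.* The subtree spanned by $M$ has a centroid $c$: a vertex at which at least three branches meet $M$ and none contains more than $|M|/2$ hosts of $M$. Let $A_1^*$ be the hosts of $M$ in the branch containing the most, let $A_2^*=M\setminus A_1^*$, and let $h^*=d_{\mathcal T}(c,\cdot)$. Both sets have at least $lK$ hosts, so this triple passes line 3 by (F1). We show that line 2 generates it.

Choose $w\in A_2^*$ in a branch containing the fewest hosts of $A_2^*$, among those containing any. The other branches contain at least $|M|/4\ge lK/2$ hosts of $A_2^*$. By (E3), $w$ has at least $s$ clean partners among these, and at least $s$ in $A_1^*$. By (E2), we can choose partners $a_1\in A_1^*$ and $a_2\in A_2^*$ from these two sets that also form a clean pair.

The three hosts lie in different branches at $c$, so $b_j=h^*(a_j)$. By (E3), choose $U_1\subseteq A_1^*$ among the clean partners of $a_2$, and $U_2\subseteq A_2^*$ among the clean partners of $a_1$. Then $h=h^*$ on $U_1\cup U_2$.

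In an extension, call $a\in A_j$ *good for $x$* if $a\in A_j^*$, $h(a)=h^*(a)$, and $(x,a)$ is clean. Suppose that more than half of each $A_j$ is good for $x$. If $x\in A_1^*$, then $f_1(x)<h^*(x)=f_2(x)$. If $x\in A_2^*$, then $f_2(x)\le h^*(x)=f_1(x)$. In either case $x$ receives the right part and the right value.

By (F2), the first extension is therefore right for all but at most $4s$ hosts. In the second, (E3) gives every $x$ at least $(q-\gamma)|A_j^*|-4s>|A_j|/2$ good hosts in each $A_j$. The second extension thus yields exactly $(A_1^*,A_2^*,h^*)$.

*Soundness.* Let $(A_1,A_2,h)$ be any accepted candidate. Around each $x\in M$, take the closed ball of radius $h(x)$ in $\mathcal T$. For each $s$-set $U\subseteq M$, let $H_U$ be the smallest subtree containing the balls of its members.

Any two of these subtrees meet. This is clear when $U$ and $U'$ intersect. Otherwise (F1) gives a pair in $U\times U'$ with $d_{\mathcal T}(x,y)\le h(x)+h(y)$, and their balls meet. Finitely many pairwise intersecting subtrees of a tree have a common point (the Helly property). Let $r$ lie in every $H_U$.

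Call $x\in M$ *near* if $d_{\mathcal T}(r,x)\le h(x)$, and *far* otherwise. If $s$ far hosts lay in one branch at $r$, their subtree $H_U$ would avoid $r$. So fewer than $ls$ hosts are far, and each $A_j$ contains more than $s$ near hosts.

For near hosts $x,y$, the equality $d_{\mathcal T}(x,y)=h(x)+h(y)$ forces $r\in[x,y]$ and $h=d_{\mathcal T}(r,\cdot)$ at both hosts. By (F1), this equality occurs in every $s\times s$ block of $A_1\times A_2$. Two conclusions follow. First, each $A_j$ has fewer than $s$ near hosts with $h\ne d_{\mathcal T}(r,\cdot)$. Second, no branch at $r$ contains $s$ near hosts from each of $A_1$ and $A_2$. In particular, $r$ is not a leaf.

Put a branch in group 2 if it has fewer than $s$ near hosts of $A_1$, and in group 1 otherwise. Then $A_j$ differs in at most $2ls$ hosts from the part of $M$ in group $j$, and (E3) applies to that part. For any $x\in\mathcal X$, at least
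$$(q-\gamma)(|A_j|-2ls)-2ls-(l+2)s\ge q'|A_j|$$
hosts $a\in A_j$ therefore lie in group $j$, have $h(a)=d_{\mathcal T}(r,a)$, and form a clean pair with $x$. Each such host gives $d(x,a)-h(a)\le d_{\mathcal T}(r,x)$, with equality if $x$ lies in the other group. When such hosts are a majority of both samples, the larger median is $d_{\mathcal T}(r,x)$. ∎

**Lemma 3** (Refining)**.** *Let $B$ be a correct bush at $v$ in round $i\le t_0$, and assume $\mathcal F$ if $\kappa<K$. Then REFINE$(B,\kappa)$ adds exactly the part of $R(S_i,\kappa)$ in the branches of $B$, and it projects $B$ correctly.*

*Proof:* For $\tau>|v|$, a *$\tau$-class* is a nonempty set consisting of the hosts of $B$ below one point of depth $\tau$. It is the intersection of a side with $S_i$. If $D$ is a $\tau$-class, $x\in B$ and $y\in D$, then $|x\wedge y|\ge\tau$ exactly when $x\in D$.

Let $D$ be a class with $|D|\ge\kappa-s$. For each $x\in B$, the clean partners in $D$ outnumber the corrupted ones by more than $2s$. For $\kappa=K$ this follows from (E3). For $\kappa=k<K$ we have $i=t$, and it follows from $\mathcal F$. Adding or removing one voter changes a margin by at most one. So for such a $\tau$-class,
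$$|C\,\triangle\,D|\le2s\ \Rightarrow\ F_\tau(C)=D.\tag{3}$$

*Accepted sets are classes.* Let $(C,\tau)$ be accepted. Partition $C$ by $\tau$-classes, with hosts of depth less than $\tau$ as singletons. A clean pair from different parts has $\langle x,y\rangle<\tau$. By density, (F1) and (F3), some class $D$ has $|C\setminus D|<s$.

Apply (F2) to $C\cap D$. All but fewer than $s$ hosts of $D\setminus C$ have at least $(q-\gamma)(|C|-s)>|C|/2$ clean partners in $C\cap D$. Any such host would belong to $F_\tau(C)=C$. Hence $|D\setminus C|<s$, and (3) gives $C=F_\tau(C)=D$.

*Large classes are accepted.* Let $D$ be a class with $|D|\ge\kappa$, and let $\tau_D$ be the depth of its lowest common ancestor. We first show that $\tau_D$ is observed. Partition $D$ by the branches below that ancestor, which gives at least two parts, and apply (F3). If the parts form two groups of size at least $s$, then (E2) gives a clean pair across the groups. Otherwise one part is a class of size more than $\kappa-s$, and the margin property gives each remaining host a clean partner in it. Either way, some pair has $\langle x,y\rangle=\tau_D$.

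Take any $s$-set $U\subseteq D$. By (F2), $F_{\tau_D}(U)$ differs from $D$ in at most $2s$ hosts. By (3), $F_{\tau_D}(F_{\tau_D}(U))=D=F_{\tau_D}(D)$, and density follows from (F1). Thus $(D,\tau_D)$ is accepted. No larger threshold is accepted with $D$, because $D$ is not a class at any greater depth.

The accepted sets are therefore exactly the classes of size at least $\kappa$, each placed at its lowest common ancestor. Lines 3 and 4 give the claimed skeleton and projections. ∎

**Lemma 4** (Guarding)**.** *Let $B$ be a correct bush at $v$ in round $i>t_0$. Each guard corresponds to a different branch $D$ below $v$ that misses $R$. For any host $x$, a vote on this guard correctly decides whether $x\in D$ with probability at least $q'$. A branch containing at least $K$ hosts of $B$ receives a guard with probability at least $1-e^{-\sigma/4}$.*

*Proof:* Let $U$ pass the density test. By (F1) and (F3), one branch $D$ contains all but fewer than $s\le\gamma\sigma$ hosts of $U$. By (F2), all but fewer than $s$ hosts of $B\setminus U$ have at least $(q-2\gamma)\sigma>\sigma/2$ clean partners in $U\cap D$. Such a host lies in $W$ exactly when it lies in $D$. Thus
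$$|W\,\triangle\,(D\cap S_i)|\le2\sigma.$$

Sets from different branches share at most $4\sigma$ hosts. Sets of size at least $3K/4$ from the same branch share at least $3K/4-4\sigma>4\sigma$. So line 3 keeps exactly one set for each branch that produces a set of this size.

For a guard $W$ we have $|D\cap S_i|\ge K/2$. By (E3), every $x$ has at least $(q-\gamma)(|W|-2\sigma)-2\sigma\ge q'|W|$ clean partners in $W\cap D$, and each gives the right vote.

Finally, a branch with at least $K$ hosts of $B$ expects at least $2\sigma$ landmarks. By a Chernoff bound, it has at least $\sigma$ except with probability $e^{-\sigma/4}$. Any $\sigma$ of them pass the density test by (F1), and produce a set of size at least $K-2\sigma\ge3K/4$. ∎

**Lemma 5** (Searching)**.** *Let $R=R(S_i,K)\ne\{r\}$, and assume the depths and the projections of $S_i$ are correct. Then SEARCH$(x)$ returns $\pi(x)$ with probability $1-O(\log^{-9}p)$. Its expected number of votes is at most*
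$$V=\frac{l\log_lp}{2\varepsilon'^2(1-\gamma)}+O\big(l^{1-\gamma}L\log p+lL\log\log p\big).$$

*Proof:* If $y$ is below $u$, then $\min\{|u|,|x\wedge y|\}=|x\wedge u|$. By (E3), each vote on a tip or a direction is therefore right with probability at least $q'$, conditionally on the entire past.

*Races.* Put $\rho'=(1-q')/q'$, so that $\rho'^L\le l^{-10}$. Let $Z$ be the counter of a direction that does not contain $x$. It has drift at most $-\varepsilon'$, and $\rho'^{-Z}$ is a supermartingale. By optional stopping, each of its turns has expected length at most $1/\varepsilon'$, and it reaches $L$ with probability at most $\rho'^L$.

For a direction containing $x$, the drift is at least $\varepsilon'$ and $\rho'^Z$ is a supermartingale. This direction receives at most $L/\varepsilon'$ votes in expectation, and it reaches $-j$ with probability at most $\rho'^j$. Every race therefore has expected cost $O(lL)$ and errs with probability at most $l^{-9}$.

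Suppose that one of the competitors contains $x$. In expectation, at most $l/2$ other turns precede its first turn. At most $l$ more follow each new minimum of its counter. The expected number of turns of the other directions is thus at most
$$\frac l2+l\sum_{j\ge1}\rho'^j=\frac l{2\varepsilon'}.$$
Such a race has expected cost at most $l/(2\varepsilon'^2)+O(L)$.

*Checks.* The claims in line 4 all hold exactly when $z=\pi(x)$. A check of $\pi(x)$ costs $O(lL\log\log p)$ and rejects with probability at most $2(l+1)l^{-10}$. The expected number of such checks is at most two, and we exclude their cost below.

A check of any other point passes stage $j$ with probability at most $l^{-10\cdot2^j}$. Its expected cost is $O(lL)$, and it accepts with probability at most $\log^{-10}p$. It follows that every step has conditional expected cost $O(lL)$.

*The walk.* Let $P_0,\dots,P_\nu$ be the route, in the tree of paths, from the root path to the path containing $\pi(x)$. Here $\nu\le\log_2p$. If $P$ is off this route, then $x\wedge u\notin P$. If $P=P_j$ with $j<\nu$, then $x\wedge u\in P$ and $x$ lies in the light direction there that leads to $P_{j+1}$. Hence a step without errors moves one edge toward $P_\nu$, or returns $\pi(x)$ if it starts at $P_\nu$. Any step moves by at most one edge, and it contains an error with conditional probability at most $(4l+3)l^{-10}\le l^{-2}$.

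Let $N$ be the number of steps, truncated at an arbitrary finite bound, and let $N'$ be the number containing errors. Before the last step, the distance to $P_\nu$ is at most $\nu-(N-1)+2N'$. Thus $N\le\nu+1+2N'$. Since $\mathbb EN'\le l^{-2}\mathbb EN$, we get $\mathbb EN\le2(\nu+1)$, and the truncation can be removed. The probability of returning a wrong point is therefore $O(\log^{-9}p)$.

The same distance bound shows that steps were taken at each of $P_0,\dots,P_j$ for some $j\ge N-1-2N'$. So all but at most $2N'$ steps are first steps at paths on the route. The others cost $O(lL\cdot l^{-2}\log p)$ in expectation, and the first step at $P_\nu$ costs $O(lL)$.

Consider the first step at $P_j$ with $j<\nu$. Lines 1 and 2 cost $O(l^{1-\gamma}L)$, since a point has at most $l^{1-\gamma}$ large directions. If the direction leading to $P_{j+1}$ is small, the race containing it adds at most $l/(2\varepsilon'^2)+O(L)$ in expectation. Any other race or check in this step is preceded by an error, so these add $O(l^{-2}\cdot lL)$.

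Each small direction divides the number of tips by at least $l^{1-\gamma}$. The route therefore uses at most $\log_lp/(1-\gamma)$ small directions. Summing over the route gives $V$. ∎

**Lemma 6** (Locating)**.** *In the setting of Lemma 5, LOCATE$(x)$ returns $\pi(x)$ unless a strong test errs. Its expected cost up to such an error is at most $V+O(lL+K)$. If the branch at $\pi(x)$ containing $x$ has no guard, add $K\lambda(\pi(x))$ to this bound, where $\lambda$ counts light directions.*

*Proof:* Assume that the strong tests are right. A return in line 2 means that $x$ lies in a branch below $z$ that misses $R$, by Lemma 4. A return in line 3 means that $x\wedge u=z$ and that $x$ is in no light direction at $z$. In both cases $z=\pi(x)$. Line 4 follows the true route to $\pi(x)$ and costs $O(lK\log p)$.

Lines 1 and 2 cost $V+O(lL+K)$ in expectation. If SEARCH is wrong, lines 3 and 4 cost $O(lK\log p)$, which contributes $O(l)$ in expectation by Lemma 5. If SEARCH is right, line 4 is not reached and line 3 costs $K\lambda(\pi(x))$. When the branch of $x$ has a guard, the weak tests single it out except with probability $l^{-9}$, and line 3 is then skipped. In that case line 3 contributes only $O(K)$ in expectation. ∎
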